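# The price of induced products in inductive linearizations of binary quadratic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

An inductive linearization of a binary quadratic program adds few constraints, but it may induce far more products than the set $P$ that the program contains. Deleting these products can weaken the linear relaxation. It is investigated whether the same relaxation can be described without them. Suppose that $m$ pairs of a constraint and a multiplier are used, that each variable occurs in a bounded number of the constraints employed, and that each product is induced by only one constraint per factor. For assignment constraints, the projection of the relaxation onto the original variables and products is then shown to have a formulation with $O(|P|+m)$ additional variables and $O(m)$ additional constraints. For polynomially bounded positive integer coefficients, a size within a polylogarithmic factor of $|P|+m$ suffices. If products are induced twice, however, an inductive linearization can have asymptotically the fewest inequalities among all formulations at least as strong, although almost none of its products lie in $P$. Moreover, for certain quadratic knapsack problems with $n$ items and $O(n\log n)$ products, the strength of the inductive linearization is attained with size $O(n\log^5 n)$, whereas that of the first-level reformulation-linearization technique requires $\Omega(n^2)$ inequalities.

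**Keywords** Binary quadratic programming · Linearization · Extended formulations · Mixed-integer programming

**Mathematics Subject Classification** 90C05 · 90C09 · 90C11 · 90C20 · 90C57

## 1 Introduction

We consider binary quadratic programs (BQPs) of the form

$$\min\Big\{c^Tx+\sum_{\{i,j\}\in P}c_{ij}x_ix_j \;\Big|\; Ax\le b,\ x\in\{0,1\}^N\Big\},$$

where $n:=|N|\ge2$ and $P$ is a set of two-element subsets of $N$. The system $Ax\le b$ may include equations. Quadratic constraints whose products belong to $P$ may be present as well.

The inductive linearization of Mallach (2021), which extends the compact linearization of Liberti (2007) and Mallach (2018), multiplies selected linear constraints by selected variables or their complements. Each resulting product is replaced by a continuous variable. Under three consistency conditions, these variables take the correct values at every feasible binary point.

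The technique is economical with constraints, but not always with variables. A multiplication creates a product for each variable of the constraint, and the consistency conditions apply to these new products in turn. The final set $Q\supseteq P$ can therefore be large. Under a single knapsack constraint, for instance, one product already induces all $\binom n2$. Mallach (2021) observes that the variables for $Q\setminus P$ can be deleted afterwards, in general at the cost of a weaker relaxation.

We ask whether this trade-off is inherent. Let $R_P$ be the projection of the linear relaxation onto $x$ and the products in $P$. *Does $R_P$ have a formulation whose size is governed by $|P|$ rather than by $|Q|$?* Such a formulation is again a linearization. It yields the same bound for every objective, with any quadratic side constraints on $P$, and after any fixing of original variables.

The answer depends on the set $D$ of products that are induced by more than one constraint for one of their factors. Let $m$ be the number of pairs of a constraint and a multiplier, and suppose for this overview that each variable occurs in a bounded number of the constraints employed. We prove the following.

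- If the upper bounds on the induced variables are redundant, as they are for assignment constraints, then $O(|P|+|D|+m)$ additional variables and $O(m)$ additional constraints suffice. For disjoint assignment equations, $O(|P|)$ of each suffice.
- For positive integer coefficients up to $W$, a total size of $O((|P|+|D|+m)\log^2n\,\log^2(2W))$ suffices.
- The term $|D|$ cannot be dropped. There are problems with overlapping assignment equations where $D$ comprises almost all of $Q$ and every formulation that is at least as strong has at least $|D|$ inequalities.
- Imposing the standard linearization on the induced products can also prevent a reduction. For certain knapsack problems with $|P|=O(n\log n)$, it raises the required size from $O(n\log^5n)$ to $\Omega(n^2)$.

The lower bounds concern formulations that do not depend on the objective coefficients, and they permit arbitrary auxiliary variables.

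The paper proceeds as follows. Section 2 discusses related work. In Sect. 3, the question is reduced to one about row and column sums of matrices. The small formulations are constructed in Sect. 4, and the lower bounds are proved in Sect. 5. Section 6 treats example problems, and Sect. 7 closes with open questions.

## 2 Size reductions for linearizations

The standard linearization (Glover and Woolsey 1974) imposes

$$y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1,\qquad y_{ij}\ge0 \tag{1}$$

for $\{i,j\}\in P$. Its size is $O(|P|)$, but it makes no use of the linear constraints. The first level of the reformulation-linearization technique (RLT, Adams and Sherali 1986) multiplies all constraints by all variables and their complements, and so has $\binom n2$ product variables regardless of $P$. Adams et al. (2004) obtain concise models with the first-level RLT bound from an optimal dual solution. These models depend on the objective and presuppose that the large relaxation has been solved.

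Bärmann et al. (2020) study bipartite product sets with multiple-choice constraints on one side. For a single such constraint, they show that the RLT inequalities restricted to $P$ describe the convex hull. With constraints on both sides this fails (see Example 1).

Smaller descriptions of transportation constraints are known for particular costs. Pele and Werman (2009) replace all arcs of maximum cost by one transshipment node, and Zach and Häne (2013) treat piecewise linear pairwise costs. In our setting, both the pattern $P$ and the signs of the costs are arbitrary.

We build on three ideas from other areas.

1. Kulikov et al. (2019) proved that an $n\times n$ zero-one matrix with $z=\Omega(n)$ zeros is computed by a circuit with $O(z)$ wires over any commutative semigroup. This yields the arc bound in Lemma 2, and our proof shares their use of prefixes, suffixes, a random column order and transposition. We additionally need a number of nodes that is independent of $z$, because nodes become constraints.
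2. Goemans (2015) described the permutahedron by means of sorting networks. We combine three such descriptions in Lemma 3.
3. Our lower bounds use fooling sets (Yannakakis 1991; Fiorini et al. 2013). Friesen et al. (2015) showed that these can be quadratic in the rank of a matrix. We identify a simple pattern of this kind that occurs in linearizations.

We are not aware of earlier bounds on the size of formulations of $R_P$ that go below $|Q|$ for arbitrary sparse $P$.

## 3 Singly and multiply induced products

We first recall the technique of Mallach (2021). Let $K$ index the constraints employed. Each reads $\sum_{i\in I_k}a_k^ix_i=b_k$ or $\sum_{i\in I_k}a_k^ix_i\le b_k$, with $I_k\neq\emptyset$ and $a_k^i>0$ for $i\in I_k$. We set $a_k^i:=0$ for $i\notin I_k$. Negative coefficients are assumed to have been removed by introducing complement variables. An *assignment constraint* has unit coefficients and $b_k=1$.

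An equation $k$ is multiplied by $x_j$ for $j\in M_k^E$. An inequality $k$ is multiplied by $x_j$ for $j\in M_k^+$ and by $1-x_j$ for $j\in M_k^-$. Sets that do not apply are empty, and $M_k:=M_k^E\cup M_k^+\cup M_k^-$. For an ordered pair $(i,j)$, let

$$K_{ij}:=\{k\in K\mid i\in I_k,\ j\in M_k\}.$$

The induced products are $Q:=\{\{i,j\}\mid i\ne j,\ K_{ij}\neq\emptyset\}$. Each receives a variable $y_{ij}=y_{ji}\in[0,1]$. With squares eliminated and the abbreviation $s_{kj}:=\sum_{i\in I_k\setminus\{j\}}a_k^iy_{ij}$, the linearization constraints are

$$s_{kj}=(b_k-a_k^j)x_j\qquad\text{for all } j\in M_k^E, \tag{2}$$

$$s_{kj}\le(b_k-a_k^j)x_j\qquad\text{for all } j\in M_k^+, \tag{3}$$

$$\sum_{i\in I_k\setminus\{j\}}a_k^ix_i-s_{kj}\le b_k(1-x_j)\qquad\text{for all } j\in M_k^-. \tag{4}$$

They form an *inductive linearization* if $P\subseteq Q$ and every $\{i,j\}\in Q$ meets the consistency conditions. Conditions 1 and 2 require, for each of the two orders of $i$ and $j$, some $k$ with $i\in I_k$ and $j\in M_k^E\cup M_k^+$. Condition 3 requires, for at least one order, some $k$ with $i\in I_k$ and $j\in M_k^E\cup M_k^-$. Then $y_{ij}=x_ix_j$ is enforced for every binary $x$ with $Ax\le b$ (Mallach 2021, Theorem 4 and Remark 1).

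Let $R$ be the set of all $(x,y)\in[0,1]^N\times[0,1]^Q$ that satisfy $Ax\le b$ and (2)–(4). Let $R_P$ be its projection onto $(x,y_P)$.

A *formulation* of a set is a system of linear equations and inequalities, possibly with auxiliary continuous variables, whose solution set projects onto it. Its *size* is the number of variables plus the number of constraints. In the upper bounds, we count neither $x$ and $Ax\le b$ nor bounds on single variables.

**Example 1** Consider $x_1+x_2+x_3=1$ and $x_4+x_5+x_6=1$, and let $P$ consist of the four products between $\{1,2\}$ and $\{4,5\}$. Passing to inequalities and deleting the terms for $Q\setminus P$ leaves

$$y_{1j}+y_{2j}\le x_j,\qquad (x_1-y_{1j})+(x_2-y_{2j})\le1-x_j\qquad(j=4,5),$$

and their symmetric counterparts. The point with all $x_i=1/3$ and $y_P=0$ satisfies these inequalities as well as (1). It does not belong to $R_P$, since (2) would give $2/3=y_{16}+y_{26}\le x_6$.

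We call $\{i,j\}\in Q$ *multiply induced* if $|K_{ij}|\ge2$ or $|K_{ji}|\ge2$, and we write $D$ for the set of these products. Multiplying the same inequality by both $x_j$ and $1-x_j$ does not count twice. The products to be removed are those in $S:=Q\setminus(P\cup D)$. By Conditions 1 and 2, they satisfy $|K_{ij}|=|K_{ji}|=1$. Our bounds use the parameters

$$m:=\sum_{k\in K}|M_k|,\qquad \Delta:=\max_{i\in N}|\{k\in K\mid i\in I_k\}|,\qquad \sigma:=|P|+\Delta^2|D|+\Delta m .$$

The number of constraints (2)–(4) lies between $m$ and $2m$.

For $k,\ell\in K$, let $V_{k\ell}:=I_k\cap M_\ell$. An ordered pair $(k,\ell)$, possibly with $k=\ell$, is a *block* if $V_{k\ell}$ and $V_{\ell k}$ are non-empty. Note that $(i,j)\in V_{k\ell}\times V_{\ell k}$ if and only if $k\in K_{ij}$ and $\ell\in K_{ji}$. Let $H_{k\ell}$ consist of the pairs $(i,j)\in V_{k\ell}\times V_{\ell k}$ with $\{i,j\}\in S$, and let $F_{k\ell}$ consist of the remaining ones. Summing over all blocks gives

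$$\sum\big(|V_{k\ell}|+|V_{\ell k}|\big)\le2\Delta m,\qquad \sum|F_{k\ell}|\le2|P|+2\Delta^2|D|+\Delta m. \tag{5}$$

The first bound holds because each $i\in M_\ell$ lies in at most $\Delta$ sets $I_k$. For the second, each ordering of a product in $P\setminus D$ lies in one block, and each ordering of a product in $D$ lies in at most $\Delta^2$ blocks. Besides these, $F_{k\ell}$ contains at most $|V_{k\ell}|$ pairs $(i,i)$.

Given $H\subseteq U\times V$ and capacities $\kappa_{ij}\in(0,\infty]$, let $Z(H,\kappa)$ be the set of all $(r,c)\in\mathbb R^U\times\mathbb R^V$ that are the row and column sums of a matrix $z$ with $0\le z_{ij}\le\kappa_{ij}$ on $H$ and $z_{ij}=0$ elsewhere.

**Lemma 1** *The projection $R_P$ is unchanged by the following modification. Delete the variables $y_S$. For each block, introduce $(r^{k\ell},c^{k\ell})\in Z(H_{k\ell},\kappa)$ with $\kappa_{ij}=a_k^ia_\ell^j$. In (2)–(4), replace $s_{kj}$ by*

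$$\sum_{i\in I_k:\ \{i,j\}\in P\cup D}a_k^iy_{ij}\;+\sum_{\ell:\ (k,\ell)\text{ block},\ j\in I_\ell}\frac{c^{k\ell}_j+r^{\ell k}_j}{2a_\ell^j}. \tag{6}$$

*If omitting all bounds $y_S\le1$ does not change $R$, the same holds with $\kappa=\infty$.*

**Proof** For $\{i,j\}\in S$ with $K_{ij}=\{k\}$ and $K_{ji}=\{\ell\}$, consider the relation

$$y_{ij}=\frac{z^{k\ell}_{ij}+z^{\ell k}_{ji}}{2a_k^ia_\ell^j}. \tag{7}$$

Given $y_S\in[0,1]^S$, the matrices with entries $z^{k\ell}_{ij}:=a_k^ia_\ell^jy_{ij}$ on $H_{k\ell}$ respect the capacities and satisfy (7). Conversely, given matrices that respect the capacities, (7) defines a vector $y_S\in[0,1]^S$.

Now fix $k$ and $j\in M_k$. Each $i\in I_k$ with $\{i,j\}\in S$ satisfies $(i,j)\in H_{k\ell}$ for exactly one $\ell$, and this membership is equivalent to $(j,i)\in H_{\ell k}$. Multiplying (7) by $a_k^i$ and summing over these $i$ thus gives the second sum in (6). Hence (6) equals $s_{kj}$ in both directions. Without the upper bounds, the same argument relates $y_S\ge0$ to non-negative matrices. $\square$

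## 4 Formulations without the singly induced products

By (5), the sets $H_{k\ell}$ together miss only $O(\sigma)$ entries of their matrices. It therefore suffices to describe $Z(H,\kappa)$ with a size that depends on the number of missing entries.

### 4.1 Redundant upper bounds

**Lemma 2** *Let $F\subseteq U\times V$ and $H=(U\times V)\setminus F$. Then $Z(H,\infty)$ has a formulation with $O(|U|+|V|+|F|)$ variables and $O(|U|+|V|)$ constraints.*

**Proof** Regard $U$ and $V$ as disjoint. A *network for $H$* is an acyclic digraph on $U$, $V$ and further inner nodes, in which no arc enters $U$ or leaves $V$, and in which $i\in U$ reaches $j\in V$ if and only if $(i,j)\in H$.

Take non-negative arc flows that are conserved at the inner nodes. Let $r_i$ be the outflow of $i\in U$ and $c_j$ the inflow of $j\in V$. By path decomposition, the attainable pairs $(r,c)$ form exactly $Z(H,\infty)$. So we need a network with $O(|U|+|V|)$ nodes and $O(|U|+|V|+|F|)$ arcs.

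*Step 1.* Suppose each row has at most $d$ entries in $F$, where $d\ge1$ is an integer, and let $q:=|V|$. We construct a network with at most $4q$ inner nodes and $8q+8d|U|$ arcs. We may assume $d\le q$.

Put $\beta:=\lfloor\sqrt{q/d}\rfloor$, so that $\beta\ge\frac12\sqrt{q/d}$. Order $V$ and cut it into consecutive *groups* of $\beta$ elements. Cut the sequence of groups into consecutive *sections* of $\beta$ groups. The last group and the last section may be smaller. There are $\lceil q/\beta^2\rceil\le4d$ sections. A *run* is a non-empty sequence of consecutive groups within one section.

Create an inner node for every non-empty prefix and suffix of a group, and for every run. These are at most $2q+\beta\lceil q/\beta\rceil\le4q$ nodes. A prefix has an arc to its last element and one to the next shorter prefix, if there is one. Suffixes are treated symmetrically. A run has an arc to the longest prefix of its last group and one to the run without that group, if there is one. Thus each inner node has at most two outgoing arcs and reaches precisely the elements of $V$ that it represents.

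For a row $i$, call $j$ *forbidden* if $(i,j)\in F$. Connect $i$ as follows.

- In a group with exactly one forbidden element, connect $i$ to the prefix before and the suffix after this element, if they are non-empty. This takes at most $2d$ arcs in total.
- Connect $i$ to each maximal run without forbidden elements. There are at most $4d+d$ such runs.
- In a group with two or more forbidden elements, connect $i$ directly to the other elements. This takes at most $\beta$ arcs per group.

The result is a network for $H$. If the order of $V$ is uniformly random, two given elements share a group with probability at most $(\beta-1)/(q-1)\le\beta/q$. The expected number of arcs of the third kind is therefore at most $\beta\binom d2\beta/q\le d/2$ per row. Hence some order attains the claimed bound.

*Step 2.* In general, let $d_i$ be the number of entries of $F$ in row $i$. Number the rows $1,2,\dots$ so that $d_1\ge d_2\ge\cdots$, and let $U_t:=\{i\in U\mid2^t\le i<2^{t+1}\}$. Define $V_t$ in the same way from the columns. The sets

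$$U_t\times(V_0\cup\dots\cup V_t)\qquad\text{and}\qquad(U_0\cup\dots\cup U_{t-1})\times V_t\qquad(t\ge0)$$

partition $U\times V$. For a non-empty part of the first kind, Step 1 with $d=d_{2^t}+1$ gives $O(2^t)$ inner nodes and $O(2^t(d_{2^t}+1))$ arcs. Only indices $t$ with $2^t\le|U|$ occur, so $\sum_t2^t\le2|U|$. Moreover, $2^{t-1}d_{2^t}\le\sum_{2^{t-1}<i\le2^t}d_i$, whence $\sum_t2^td_{2^t}\le2|F|$.

For parts of the second kind, exchange rows and columns and reverse all arcs. The union of these networks, with disjoint sets of inner nodes, is a network for $H$ of the required size. $\square$

**Theorem 1** *Consider an inductive linearization in which all bounds $y_{ij}\le1$, $\{i,j\}\in S$, can be omitted without changing $R$. Then $R_P$ has a formulation with $O(\sigma)$ variables and $O(\Delta m)$ constraints.*

**Proof** Use Lemma 1 with $\kappa=\infty$, apply Lemma 2 to each block, and sum the sizes by (5). The only further items are the variables $y_{P\cup D}$ and the at most $2m$ modified constraints (2)–(4). $\square$

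**Remark 1** The hypothesis holds if every $k\in K$ has unit coefficients and either $b_k=1$, or $b_k=2$ and $M_k\subseteq I_k$. Indeed, Condition 1 then supplies a constraint that gives $y_{ij}\le s_{kj}\le x_j$. This covers all three settings in which Mallach (2021, Theorems 6–8) proves that (1) is implied.

### 4.2 General coefficients

In general, the upper bounds on $y$ cannot be omitted, and a flow through shared arcs does not respect them. We begin with a complete matrix and unit capacities.

**Lemma 3** *Let $|U|=p\ge1$ and $|V|=q\ge1$. Then $Z(U\times V,1)$ has a formulation of size $O((p+q)\log(p+q))$.*

**Proof** There is a network of $O(t\log t)$ comparators that sorts $t$ numbers non-increasingly (Ajtai et al. 1983). Following Goemans (2015), replace each comparator with inputs $\alpha,\beta$, larger output $\alpha'$ and smaller output $\beta'$ by

$$\alpha'+\beta'=\alpha+\beta,\qquad\alpha'\ge\alpha,\qquad\alpha'\ge\beta.$$

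Let $\Sigma_t$ be the resulting set of input-output pairs. It has two properties:

(a) If $w$ is the non-increasing rearrangement of $v$, then $(v,w)\in\Sigma_t$.

(b) If $(v,w)\in\Sigma_t$, then $v$ is a convex combination of permutations of $w$.

The first is clear. The second follows by induction, since $(\alpha,\beta)$ is a convex combination of $(\alpha',\beta')$ and $(\beta',\alpha')$.

Let $T$ be the image of $Z(U\times V,1)$ under the affine bijection $(r,c)\mapsto(r,\bar c)$, where $\bar c_j:=p-c_j$. Since $r_i=\sum_jz_{ij}$ and $\bar c_j=\sum_i(1-z_{ij})$, we have

$$h(\lambda,\mu):=\max_{(r,\bar c)\in T}\big(\lambda^Tr+\mu^T\bar c\big)=\sum_{i\in U}\sum_{j\in V}\max\{\lambda_i,\mu_j\}.$$

Write $\delta_t:=(t-1,\dots,1,0)$. We claim that $(r,\bar c)\in T$ if and only if there are non-increasing vectors $\rho$ and $\gamma$ with

$$(r,\rho)\in\Sigma_p,\qquad(\bar c,\gamma)\in\Sigma_q,\qquad\big((\rho+\delta_p,\ \gamma+\delta_q),\ \delta_{p+q}\big)\in\Sigma_{p+q}. \tag{8}$$

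This system has the required size.

For necessity, it suffices by convexity to consider a vertex of $T$. It is the unique maximizer for some $(\lambda,\mu)$ with pairwise distinct entries. Thus $r_i=|\{j\mid\mu_j<\lambda_i\}|$ and $\bar c_j=|\{i\mid\lambda_i<\mu_j\}|$. Let $\rho$ and $\gamma$ be the sorted versions of $r$ and $\bar c$. The $e$-th entry of $\rho+\delta_p$ counts the entries of $(\lambda,\mu)$ below the $e$-th largest entry of $\lambda$. The same holds for $\gamma+\delta_q$ and $\mu$. Hence $(\rho+\delta_p,\gamma+\delta_q)$ is a permutation of $\delta_{p+q}$, and (a) gives (8).

For sufficiency, it is enough to show $(\rho,\gamma)\in T$, by (b) and because $T$ is convex and invariant under permutations of $U$ and of $V$. We therefore verify $\lambda^T\rho+\mu^T\gamma\le h(\lambda,\mu)$ for all $\lambda,\mu$. Sorting $\lambda$ and $\mu$ preserves the right hand side and does not decrease the left hand side, so we may take both to be non-increasing.

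For $v\in\mathbb R^t$, let $g(v):=\sum_{e<f}\max\{v_e,v_f\}$. This is the largest inner product of $v$ with a permutation of $\delta_t$, and it equals $v^T\delta_t$ if $v$ is non-increasing. Applying (b) to the last condition in (8) yields

$$\lambda^T\rho+\mu^T\gamma\le g\big((\lambda,\mu)\big)-g(\lambda)-g(\mu)=h(\lambda,\mu).\qquad\square$$

**Theorem 2** *Consider an inductive linearization whose coefficients $a_k^i$, $i\in I_k$, $k\in K$, are integers between $1$ and $W$. Then $R_P$ has a formulation of size $O(\sigma\log^2n\,\log^2(2W))$.*

**Proof** Fix a block $(k,\ell)$ and write $U:=V_{k\ell}$, $V:=V_{\ell k}$, $H:=H_{k\ell}$ and $F:=F_{k\ell}$. Order $V$ and halve it recursively. The resulting *dyadic intervals* have total length $O(|V|\log n)$, and each interval of $V$ is a disjoint union of $O(\log n)$ of them.

If row $i$ has $d_i$ entries in $F$, its entries in $H$ form at most $d_i+1$ intervals. Decompose these into dyadic intervals, and let $U_B$ be the set of rows that use the dyadic interval $B$. The sets $U_B\times B$ partition $H$, and

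$$\sum_B\big(|U_B|+|B|\big)=O\big((|U|+|V|+|F|)\log n\big). \tag{9}$$

For $0\le e,f\le\log_2W$, let $U^e$ contain the $i\in U$ for which the $e$-th binary digit of $a_k^i$ is one. Define $V^f$ likewise from the numbers $a_\ell^j$. Then $\kappa_{ij}=a_k^ia_\ell^j$ is the sum of $2^{e+f}$ over all $(e,f)$ with $(i,j)\in U^e\times V^f$. The interval $[0,\kappa_{ij}]$ is the sum of the corresponding intervals $[0,2^{e+f}]$. Padding vectors with zeros, we thus obtain the Minkowski sum

$$Z(H,\kappa)=\sum_{B,e,f}2^{e+f}\,Z\big((U_B\cap U^e)\times(B\cap V^f),\,1\big).$$

Omit the summands with an empty index set, describe the others by Lemma 3, and form the sum with $|U|+|V|$ equations. By (9), the size is $O((|U|+|V|+|F|)\log^2n\,\log^2(2W))$. Lemma 1 and (5) complete the proof. $\square$

**Remark 2** The bound of Theorem 2 cannot be improved to $O(\sigma)$. Take the equations $qu_0+\sum_{i=1}^qu_i=q$ and $qv_0+\sum_{j=1}^qv_j=q$, and multiply each by all variables of the other. Let $P$ consist of the products $u_iv_0$ and $u_0v_j$ with $i,j\ge1$, so that $\sigma=O(q)$.

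On the face $y_P=0$, the numbers $qu_i$ and $qv_j$, $i,j\ge1$, are the row and column sums of a matrix in $[0,1]^{q\times q}$. Every such matrix occurs: if its total sum is $s$, set $u_0$, $v_0$ and the variable for $u_0v_0$ to $1-s/q^2$. The face thus maps linearly onto the polytope of Lemma 3 with $p=q$. This polytope has at least $q!$ vertices, obtained by interleaving $\lambda$ and $\mu$. A system with $t$ inequalities has at most $2^t$ non-empty faces, so $t\ge\log_2q!=\Omega(\sigma\log\sigma)$. This is the counting argument of Goemans (2015).

## 5 Limits of the reduction

Let $X_P$ be the set of points $(x,y_P)$ with $x$ binary, $Ax\le b$ and $y_{ij}=x_ix_j$. A formulation is *at least as strong* as a given relaxation if its projection onto $(x,y_P)$ contains $X_P$ and is contained in the projection of that relaxation. In this section, we count all inequalities, including variable bounds. Equations and variables are unrestricted. We write $\alpha^+:=\max\{\alpha,0\}$, and $y(u,v)$ denotes the variable for the product of $u$ and $v$.

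Both lower bounds rest on the same fooling set.

**Lemma 4** *Let $X$ have a formulation with $t$ inequalities. Suppose there are points $\xi_{\nu j}\in X$ and affine functions $f_{\tau j}$, for $1\le\nu\le L$, $0\le\tau<L$ and $1\le j\le J$, such that each $f_{\tau j}$ has minimum zero on $X$ and*

$$f_{\tau j}(\xi_{\nu j'})=\begin{cases}(\nu-\tau)^+&\text{if }j'=j,\\(\tau-\nu)^+&\text{if }j'\ne j.\end{cases} \tag{10}$$

*Then $t\ge LJ$.*

**Proof** Let $g_1,\dots,g_t\ge0$ be the inequalities, and fix a preimage of each $\xi_{\nu j}$ in the formulation. By linear programming duality, each $f_{\tau j}$ agrees on the solution set with a non-negative combination of $g_1,\dots,g_t$. There is no constant term, because its minimum is zero. Since $f_{\tau j}(\xi_{\tau+1,j})=1$, some $g_e$ has a positive coefficient in this combination and is positive at the preimage of $\xi_{\tau+1,j}$. Assign this index $e$ to $(\tau,j)$.

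If $(\tau,j)$ and $(\tau',j')$ receive the same index, then both $f_{\tau j}(\xi_{\tau'+1,j'})$ and $f_{\tau'j'}(\xi_{\tau+1,j})$ are positive. For $j\ne j'$, this means $\tau>\tau'+1$ and $\tau'>\tau+1$, which is impossible. For $j=j'$, it means $\tau'\ge\tau$ and $\tau\ge\tau'$. The assignment is therefore injective. $\square$

### 5.1 Multiply induced products

**Theorem 3** *For all integers $\Delta,q\ge2$, there is a BQP whose constraints are assignment equations, with each variable in at most $\Delta$ of them, that has an inductive linearization with*

$$|P|=\Delta q^\Delta,\qquad n,m\le2|P|,\qquad|D|=q^{2\Delta-1},\qquad|Q|=|P|+|D|,$$

*such that every formulation at least as strong as $R$ has at least $|D|$ inequalities.*

**Proof** Let $L:=q^\Delta$ and $J:=q^{\Delta-1}$. Write each $\nu\in\{1,\dots,L\}$ as $\nu=1+\sum_{e=0}^{\Delta-1}\nu_eq^e$ with digits $0\le\nu_e<q$. The BQP has variables $u_1,\dots,u_L$, $v_1,\dots,v_J$ and $w_{eh}$, and the constraints

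$$w_{eh}+\sum_{\nu:\ \nu_e=h}u_\nu=1\qquad\text{for all }0\le e<\Delta,\ 0\le h<q, \tag{11}$$

$$\sum_{j=1}^Jv_j=1. \tag{12}$$

Let $P$ consist of all products $w_{eh}v_j$. Multiply (11) by all $v_j$, and (12) by all $u_\nu$ and $w_{eh}$. These multiplications satisfy the consistency conditions. They are also forced by them, since each $w_{eh}$ and each $v_j$ occurs in only one constraint. The set $D=Q\setminus P$ consists of the $LJ$ products $u_\nu v_j$. Further, $n=L+J+\Delta q$ and $m=\Delta qJ+L+\Delta q$ are at most $2|P|$.

Put $\omega_{ehj}:=v_j-y(w_{eh},v_j)$. The equations (2) include

$$\sum_{\nu:\ \nu_e=h}y(u_\nu,v_j)=\omega_{ehj},\qquad\sum_jy(u_\nu,v_j)=u_\nu. \tag{13}$$

Define the following linear functions of $(x,y_P)$:

$$f_{\tau j}:=\sum_\nu(\tau-\nu)^+u_\nu+(1-\tau)\sum_h\omega_{0hj}+\sum_{e,h}hq^e\omega_{ehj}.$$

On $R$, the last two terms add up to $\sum_\nu(\nu-\tau)\,y(u_\nu,v_j)$ by the first equation in (13). Using the second equation and the identity $(\tau-\nu)^++(\nu-\tau)=(\nu-\tau)^+$, we obtain

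$$f_{\tau j}=\sum_\nu(\nu-\tau)^+y(u_\nu,v_j)+\sum_{j'\ne j}\sum_\nu(\tau-\nu)^+y(u_\nu,v_{j'})\ \ge\ 0. \tag{14}$$

Let $\xi_{\nu j}\in X_P$ be the point with $u_\nu=v_j=1$, all other $u$- and $v$-variables zero, and $w$ determined by (11). Then (14) gives (10). Each $f_{\tau j}$ also vanishes at the points of $X_P$ with $u=0$. So Lemma 4 applies to every formulation whose projection lies between $X_P$ and $R_P$. $\square$

**Remark 3** In this example, $R$ is described by equations and the $|Q|$ inequalities $y\ge0$. For fixed $\Delta$ and $q\to\infty$, we have $|Q|=(1+o(1))|D|$ and $|D|=\Theta(|P|^{2-1/\Delta})$. The inductive linearization thus has asymptotically the fewest inequalities possible, although only a vanishing fraction of its products occurs in the BQP.

**Remark 4** Suppose that any two constraints in $K$ share at most one variable. If $j$ lies in $m_j$ of the sets $M_k$, then at most $\min\{n,\binom{m_j}2\}\le m_j\sqrt n$ indices $i$ have $|K_{ij}|\ge2$. Hence $|D|\le m\sqrt n$. For assignment constraints and bounded $\Delta$, Theorem 1 then gives size $O(|P|+m\sqrt n)$. The case $\Delta=2$ of Theorem 3 attains this order.

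### 5.2 Standard inequalities for the induced products

Consider a quadratic knapsack problem, whose only constraint is $\sum_ia_ix_i\le b$. Let $R^+$ be the relaxation with $x\in[0,1]^N$ and a variable $y_{ij}\in[0,1]$ for every pair, subject to this constraint, the inequalities (3) for all $j\in N$, and $y_{ij}\ge x_i+x_j-1$ for all pairs. It contains the first-level RLT relaxation, so a lower bound for $R^+$ applies to the latter as well.

**Theorem 4** *Let $L\ge1$ be an integer and $g:=\lceil\log_2(L+1)\rceil$. There is a quadratic knapsack problem with $n=2L+g$ items, positive integer sizes at most $L$, and $|P|=gL$, such that every formulation at least as strong as $R^+$ has at least $L^2$ inequalities.*

**Proof** Take items $u_1,\dots,u_L$ and $v_1,\dots,v_L$ of size one, items $w_e$ of size $2^e$ for $0\le e<g$, and the capacity $b:=L+1$. Let $P$ consist of all products $w_ev_j$. Inequality (3) for the multiplier $v_j$, together with $y\ge0$, implies

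$$\sum_{h=1}^{\tau}y(u_h,v_j)+\sum_e2^ey(w_e,v_j)\le Lv_j$$

for $0\le\tau<L$. Since $y(u_h,v_j)\ge u_h+v_j-1$, the function

$$f_{\tau j}:=Lv_j-\sum_e2^ey(w_e,v_j)-\sum_{h=1}^{\tau}(u_h+v_j-1)$$

is non-negative on $R^+$. It depends only on $(x,y_P)$.

For $0\le\nu\le L$, let $\xi_{\nu j'}\in X_P$ select $u_1,\dots,u_\nu$, the item $v_{j'}$, and the items $w_e$ given by the binary expansion of $L-\nu$. Their total size is exactly $b$. For $j'=j$, we get

$$f_{\tau j}(\xi_{\nu j})=L-(L-\nu)-\min\{\nu,\tau\}=(\nu-\tau)^+.$$

For $j'\ne j$, we get $f_{\tau j}(\xi_{\nu j'})=\tau-\min\{\nu,\tau\}=(\tau-\nu)^+$. In particular, $f_{\tau j}(\xi_{\tau j})=0$. Lemma 4 with $J=L$ gives the claim. $\square$

**Remark 5** The bound persists for formulations whose projection contains $X_P$ and whose maximum is at most that over $R^+$ for all *non-negative* profits on $(x,y_P)$. To see this, add $L(b-\sum_ia_ix_i)$ to each $f_{\tau j}$. The function stays non-negative on $R^+$ and keeps its values at the points $\xi_{\nu j'}$, while the coefficients of all variables become non-positive.

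## 6 Example applications and computational aspects

### 6.1 The quadratic semi-assignment and assignment problems

For disjoint assignment equations, the dependence on $m$ can be removed.

**Corollary 1** *If $K$ consists of assignment equations with pairwise disjoint supports, then $R_P$ has a formulation with $O(|P|)$ variables and $O(\min\{m,|P|\})$ constraints.*

**Proof** Products within one support are fixed to zero by (2). If $Q$ contains one product between $I_k$ and $I_\ell$, $k\ne\ell$, repeated use of Conditions 1 and 2 gives $I_k\subseteq M_\ell$ and $I_\ell\subseteq M_k$. The equations (2) then state that the non-negative matrix $(y_{ij})_{i\in I_k,j\in I_\ell}$ has row sums $x_i$ and column sums $x_j$. The upper bounds are redundant, and different pairs $\{k,\ell\}$ share no product variables.

A matrix without entries in $P$ can be omitted, since $y_{ij}=x_ix_j$ is always a solution. In a matrix with $p\ge1$ entries in $P$, merge all rows without such an entry into one row, and do the same with the columns. This preserves the projection, because a merged row or column can be split again in proportion to the values of $x$.

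At most $p+1$ rows and $p+1$ columns remain. Lemma 2 describes the row and column sums of the entries outside $P$ with $O(p)$ variables and $O(\min\{p,|I_k|+|I_\ell|\})$ constraints. Over all matrices, the numbers $p$ sum to at most $|P|$, and the numbers $|I_k|+|I_\ell|$ to at most $m$. $\square$

For the quadratic semi-assignment problem, the choice $M_k=N$ gives the first-level RLT relaxation, as (1) is implied (Mallach 2021, Theorem 6). Its full strength is therefore available within a constant factor of the size of the standard linearization.

For the quadratic assignment problem with $q$ facilities, the most compact formulation of Mallach (2021, Sect. 6.1) multiplies only one of the two families of equations. It also fixes to zero the $O(q^3)$ products excluded by the other family. After adding these to $P$, Corollary 1 gives $O(|P|+q^3)$ variables and $O(q^3)$ constraints, in place of $\Theta(q^4)$ variables. Our upper bounds give no saving for the formulation of Frieze and Yadegar (1983), in which the products are multiply induced.

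### 6.2 The symmetric quadratic traveling salesman problem

The formulation of Fischer and Helmberg (2013) on a complete graph $(V,E)$ arises from the degree equations with $M_k=I_k$. It has $\Theta(|V|^3)$ product variables. Two distinct edges share at most one vertex, so $D=\emptyset$, $\Delta=2$ and $m=2|E|$. If costs are attached only to a set $P$ of pairs of adjacent edges, Theorem 1 and Remark 1 give the same projected relaxation with $O(|P|+|E|)$ additional variables and $O(|E|)$ additional constraints.

### 6.3 The quadratic 0-1 knapsack problem

Here $D=\emptyset$, $\Delta=1$ and $m=n$. For positive integer sizes up to $W$, Theorem 2 gives size $O((|P|+n)\log^2n\,\log^2(2W))$. The inequalities (1) for the products in $P$ can be appended within this bound.

For the instances of Theorem 4, the size is $O(n\log^5n)$. Imposing (1) for $Q\setminus P$ as well raises the minimum number of inequalities to at least $(\frac14-o(1))n^2$.

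### 6.4 Computational aspects

The formulations of Theorem 1 and Corollary 1 replace product variables by flow variables and add only equations. They can be generated in expected polynomial time by repeating the random choice in Lemma 2.

Theorem 2 is mainly of asymptotic interest, since the sorting networks of Ajtai et al. (1983) have very large constants. The networks of Batcher (1968) avoid these at the cost of another logarithmic factor. We have not carried out experiments and make no claim about solution times.

## 7 Conclusion and outlook

If each variable lies in a bounded number of the constraints employed, the singly induced products outside $P$ can be removed from an inductive linearization without any loss of strength. The resulting size is linear in $|P|+|D|+m$ for assignment constraints, and nearly linear for polynomially bounded positive integer coefficients. Inducing products twice, or imposing the standard inequalities on them, can instead make $\Omega(|Q|)$ inequalities unavoidable. These lower bounds are worst-case statements and do not decide which multiply induced products are needed in a given instance.

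Two questions remain open. The first is whether Theorem 2 has an analogue whose size is independent of the coefficients. The second is whether the bound of Theorem 4, which relies on items of different sizes, also holds for a single cardinality constraint and a nearly linear number of products.
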